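\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Adv}{\operatorname{Adv}}

\title{Nearly Linear Computation of Joint CDFs for the N-Dimensional Order Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint CDF of $n$ uniform order statistics is used to combine ranked lists and to calibrate goodness-of-fit tests. The established methods for evaluating it take at least quadratic time. A linear-time recursion has been proposed, but we show that it is incorrect and that every exact method needs $\Omega(n\log n)$ arithmetic operations. We then give an exact method using $O((n\log n)^{3/2})$ operations, and a deterministic method that attains relative error $\eps$ in $O\big(n\sqrt{\log(n/\eps)}\,(\log\log(n/\eps))^{3/2}\big)$ operations. Both allow arbitrary upper and lower bounds on the order statistics. The second remains nearly linear when bit operations are counted, however small the probability is.
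\end{abstract}

\section{Introduction}

When several lists score the same elements on unrelated scales, an element can be judged by asking how likely a sorted random sample is to lie below its sorted ranks \cite{stuart, aerts}. The answer is a value of the joint CDF of the uniform order statistics. The same quantity, with lower bounds added, gives the null distributions of the Kolmogorov--Smirnov, Berk--Jones and higher criticism statistics \cite{mn, moscovich}. The dimension $n$ can be very large and the probability very small, so we want a method that is fast and has small \emph{relative} error.

Thiagarajan \cite{thiagarajan} announced an exact method with runtime $O(n)$. We show that no such method exists (Theorem~\ref{thm:lower}). This leaves $O(n^2)$ as the best earlier bound known to us, and we lower it to $O((n\log n)^{3/2})$ (Theorem~\ref{thm:exact}). Our main result, Theorem~\ref{thm:main}, comes much closer to linear time by allowing a relative error. For relative error $n^{-c}$, with any fixed $c>0$, it uses $n(\log n)^{1/2+o(1)}$ operations, which is fewer than any exact method can use. Theorem~\ref{thm:bits} gives a version in finite precision.

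\section{Definition}\label{sec:def}

Let $A=[a_1,\dots,a_n]$ and $R=[r_1,\dots,r_n]$ be nondecreasing lists of real numbers. We define
\begin{equation}\label{eq:V}
V(A,R)=\operatorname{vol}\{s\in\mathbb{R}^n : s_1\le\dots\le s_n,\ a_i\le s_i\le r_i\text{ for all } i\}.
\end{equation}
For bounds in $[0,1]$, the number $Q=n!\,V(A,R)$ is the probability that the order statistics of $n$ independent uniform variables obey the bounds. Unsorted bounds can be replaced by running maxima and minima. When every $a_i$ is $0$ we obtain the joint CDF value of \cite{thiagarajan},
\begin{equation}\label{eq:one}
V(R)=\int_0^{r_1}\int_{s_1}^{r_2}\cdots\int_{s_{n-1}}^{r_n}ds_n\cdots ds_1 .
\end{equation}
This is a homogeneous polynomial of degree $n$, and $V([x,\dots,x])=x^n/n!$.

If some $a_i\ge r_i$, then $V=0$. If some $r_i\le a_{i+1}$, then $V$ is the product of the volumes for the first $i$ and the last $n-i$ coordinates. We call $(A,R)$ \textbf{connected} if neither happens. One linear scan reduces any input to connected pieces.

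Until Section~\ref{sec:impl}, an \textbf{operation} is an addition, subtraction, multiplication, division or comparison of real numbers, or a step of ordinary index bookkeeping. Real constants, including those of the fast Fourier transform (FFT), are free. Thus polynomials of degree $W$ can be multiplied, or divided with remainder, in $O(W\log W)$ operations \cite{gg}.

We will use the standard description of $V$ as a sum over paths. A \textbf{grid} for a connected pair is a list $a_1=t_0\le t_1\le\dots\le t_M=r_n$ in which each of the $2n$ bounds has its own position among $1,\dots,M-1$, with each of $A$ and $R$ appearing in order. Let $\ell_k$ be the number of $r_i$ with position at most $k$, and let $u_k$ be the number of $a_i$ with position less than $k$. Both sequences rise from $0$ to $n$ in steps of $0$ or $1$, and $\ell_k\le u_k$. Put
\[
N(t)=\#\{i:s_i\le t\},\qquad N_k=N(t_k).
\]
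We have $s_i\le r_i$ exactly when $N(r_i)\ge i$, and $s_i>a_i$ exactly when $N(a_i)\le i-1$. Up to a null set, the bounds in \eqref{eq:V} therefore say that $\ell_k\le N_k\le u_k$ for all $k$.

A \textbf{path} on $[p,q]$ is a nondecreasing sequence $N_p,\dots,N_q$ of \textbf{states} in $\{0,\dots,n\}$. It is \textbf{admissible} if $\ell_k\le N_k\le u_k$ for $p\le k\le q$. Its \textbf{weight}, with $0^0=1$, is
\[
\prod_{k=p+1}^{q}\frac{(t_k-t_{k-1})^{N_k-N_{k-1}}}{(N_k-N_{k-1})!}.
\]
By the multinomial theorem, the paths from $i$ to $j\ge i$ have total weight $(t_q-t_p)^{j-i}/(j-i)!$. Let $T_{pq}(j,i)$ be the total weight of the admissible ones. The weight of a path from $0$ to $n$ on $[0,M]$ is the volume of the set of sorted vectors that produce it. Hence these matrices satisfy
\begin{equation}\label{eq:transfer}
V=T_{0M}(n,0),\qquad T_{pq}=T_{hq}T_{ph}\quad(p<h<q).
\end{equation}

\section{Previous Methods of Computation}

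Classical methods include Steck's determinant \cite{steck}, Durbin's first-passage equations \cite{durbin} and No\'e's recursion \cite{noe}. For $V(R)$, a runtime of $O(n^2)$ is achieved by Aerts et al.\ \cite{aerts}, by Moscovich, Nadler and Spiegelman \cite{mns}, and, with better numerical behavior, by Moscovich \cite{moscovich}, who also surveys older recursions. For $V(A,R)$, Moscovich and Nadler \cite{mn} apply each $T_{k-1,k}$ by FFT, for a total of $O(n^2\log n)$. We know of no earlier subquadratic method for general bounds that is exact or has guaranteed relative error.

For the discrete problem of counting monotone integer sequences between bounds of size $O(n)$, an $O(n\log^2n)$ method is folklore in programming contests \cite{library}. It advances states far from the boundary by convolution and treats the others recursively. We borrow this scheme in Section~\ref{sec:approx}. It does not apply directly to real bounds, since it needs every time at which a path may jump to lie on a short grid.

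The linear-time method of \cite{thiagarajan} is the recursion
\begin{equation}\label{eq:wrong}
V_k=r_kV_{k-1}-\tfrac12r_{k-1}^2V_{k-2},\qquad V_0=1,\quad V_1=r_1,
\end{equation}
for $V_k=V([r_1,\dots,r_k])$. For $R=[1,1,1]$ it returns $0$, whereas $V(R)=1/6$. Its derivation integrates $V([r_1,\dots,r_{k-1},x])$ from $x=0$ as an affine function of $x$, but the volume is affine only for $x\ge r_{k-1}$. The error cannot be repaired.

\begin{theorem}\label{thm:lower}
Let $n\ge2$. An algorithm that returns $V(R)$ exactly for all $0<r_1<\dots<r_n<1$ performs at least $\frac13\log_2((n-1)!)=\frac13n\log_2n-O(n)$ multiplications and divisions on some input.
\end{theorem}

\begin{proof}
Some branch of the algorithm is followed on a set of positive measure. The rational function computed on that branch must be the polynomial \eqref{eq:one}. Suppose that the branch has $C$ multiplications and divisions. By the Baur--Strassen theorem \cite{bs}, all the partial derivatives of $V$ can be computed together with $3C$ of them. Strassen's degree bound \cite{strassen}, \cite[Chapter 8]{bcs} says that a polynomial map $\mathbb{C}^n\to\mathbb{C}^n$ computable with $C'$ multiplications and divisions has at most $2^{C'}$ isolated points in any fiber. It therefore suffices to find a fiber of
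\[
g=(\partial_1V,\dots,\partial_{n-1}V,\ r_n-1)
\]
with at least $(n-1)!$ isolated points.

For increasing positive $R$, the derivative $\partial_iV$ is the volume of the face $s_i=r_i$. This gives the polynomial identity
\[
\partial_iV=V([r_1,\dots,r_{i-1}])\,B_i,\qquad B_i=V([r_{i+1}-r_i,\dots,r_n-r_i]).
\]
The first factor is nonzero at $\mathbf{1}=(1,\dots,1)$. Hence the multiplicity of $g$ at $\mathbf{1}$ is that of the system $B_1=\dots=B_{n-1}=0$ on the hyperplane $r_n=1$. There $B_i$ is homogeneous of degree $n-i$ in the variables $x_j=r_j-1$, and it reduces to $(-x_i)^{n-i}/(n-i)!$ when $x_j=0$ for all $j>i$. By downward induction on $i$, the only common zero is $x=0$. B\'ezout's theorem shows that its multiplicity is $\prod_{i<n}(n-i)=(n-1)!$. Finally, a holomorphic map with an isolated zero of multiplicity $\mu$ takes a generic small value at exactly $\mu$ nearby points \cite[Chapter 5]{gh}. Thus $2^{3C}\ge(n-1)!$.
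\end{proof}

\section{Improved Method of Exact Computation}

Following Moscovich \cite{moscovich}, we advance many steps at once and subtract the paths that cross a boundary. In that work, the subtraction costs the number of steps times the number of states. We avoid this product by fast polynomial arithmetic, and we treat both boundaries.

\begin{lemma}\label{lem:block}
Let $m=q-p$, let $f$ be a vector supported on an interval $I$ of states, and let $W\ge\max(2,m,|I|)$. The restriction of $T_{pq}f$ to $I$ can be computed in $O(W\log W+m^2\log^2W)$ operations.
\end{lemma}

\begin{proof}
Delete the entries of $f$ outside $[\ell_p,u_p]$. At the end, delete the output entries outside $[\ell_q,u_q]$. Call the pairs $(k,\ell_k-1)$ and $(k,u_k+1)$, for $p<k\le q$, \emph{marks}. Consider a path whose two endpoints obey the bounds. At its first lower violation, if there is one, we have $N_k\ge N_{k-1}\ge\ell_{k-1}\ge\ell_k-1$. At its last upper violation we have $N_k\le N_{k+1}\le u_{k+1}\le u_k+1$. So the path is admissible exactly when it visits no mark. Since paths are monotone, only marks with state in $I$ matter.

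Shift states and times so that $\min I=0$ and $t_p=0$, and write $f(z)=\sum_if_iz^i$. List the marks in order of $k$, and let the $v$th have time $x_v$ and state $h_v$. Let $\gamma_v$ be the total weight of the paths that stop at this mark and visit no earlier one, where a path starting at $i$ is counted with the factor $f_i$. Splitting paths at their first mark gives
\begin{equation}\label{eq:gamma}
\gamma_v=[z^{h_v}]\,e^{x_vz}f(z)-\sum_{w<v,\ h_w\le h_v}\gamma_w\frac{(x_v-x_w)^{h_v-h_w}}{(h_v-h_w)!}.
\end{equation}
For the same reason, the required entries are coefficients of
\begin{equation}\label{eq:out}
e^{t_qz}f(z)-\sum_v\gamma_vz^{h_v}e^{(t_q-x_v)z}\pmod{z^W}.
\end{equation}
The sums in \eqref{eq:gamma} cost $O(m^2\log W)$ in all, by repeated squaring. The first term of \eqref{eq:out} is one multiplication. For the two remaining tasks we treat lower and upper marks separately. Each group has at most $m$ marks, and their states lie among $m$ consecutive integers.

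To find the first terms of \eqref{eq:gamma}, let $H$ be the largest state in the group and put $P(x)=\sum_{j\le H}f_{H-j}x^j/j!$. Then
\[
[z^{h_v}]\,e^{x_vz}f(z)=P^{(H-h_v)}(x_v).
\]
As $H-h_v<m$, this value can be found in $O(m)$ operations from $P\bmod(x-x_v)^m$. The moduli have total degree at most $m^2$. Multiplying them along a binary tree, and reducing $P$ down that tree, gives all the remainders in $O(W\log W+m^2\log^2W)$ operations.

To find the sum in \eqref{eq:out}, factor out the smallest power $z^{h_v}$ in the group. What remains is a linear combination of at most $m$ series $z^de^{\sigma z}$ with $0\le d<m$. For every $j$,
\[
j!\,[z^j]\,z^de^{\sigma z}=[z^j]\,\frac{d!\,z^d}{(1-\sigma z)^{d+1}}.
\]
Add the corresponding fractions along a binary tree. The result has degree at most $m^2$ and costs $O(m^2\log^2W)$. One power series division expands it modulo $z^W$, and we then divide the $j$th coefficient by $j!$.
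\end{proof}

\begin{theorem}\label{thm:exact}
For $n\ge2$, the value $V(A,R)$ can be computed exactly in $O((n\log n)^{3/2})$ operations.
\end{theorem}

\begin{proof}
We may assume that the pair is connected. Take a grid with $M=2n+1$ and cut it into $\lceil M/m\rceil$ runs of at most $m=\lceil\sqrt{n/\log_2n}\,\rceil$ steps. By Lemma~\ref{lem:block} with $I=\{0,\dots,n\}$, each run costs $O(n\log n)$. Now use \eqref{eq:transfer}.
\end{proof}

\section{Location of Typical Paths}\label{sec:typical}

To go faster, we need to know in advance which paths carry nearly all of the volume. Fix a connected pair, and let $\PP$ be the uniform distribution on the polytope in \eqref{eq:V}. Discarding an event of $\PP$-probability $\eps$ causes a relative error of $\eps$, whatever the size of $V$.

Put $y_0=a_1$ and $y_n=r_n$. For $0<i<n$, choose $y_i\in[a_{i+1},r_i]$ so that the polygonal line through the points $(i,y_i)$ is as short as possible. This line is the \textbf{taut string}. It is a shortest path through a given chain of triangles and trapezoids, so the funnel algorithm of Lee and Preparata \cite{lp} finds it in $O(n)$ operations. Write $d_i=y_i-y_{i-1}$. Moving $y_i$ toward the average of its neighbors shortens the line, so
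\begin{equation}\label{eq:taut}
d_i<d_{i+1}\ \Longrightarrow\ y_i=r_i,\qquad d_i>d_{i+1}\ \Longrightarrow\ y_i=a_{i+1}.
\end{equation}
If $i,\dots,j$ is a maximal run of indices at which $d$ is smallest, then $y_{i-1}=a_i<r_j=y_j$. Hence every $d_i$ is positive, and $a_i\le y_{i-1}<y_i\le r_i$ for all $i$. Let $\Lambda$ be the function that is linear on each $[y_{i-1},y_i]$ and has $\Lambda(y_i)=i$.

We first show that $N$ can drift away from $\Lambda$ only slowly. Let $p_j$ be the density of $s_j$ under $\PP$, with $p_0=p_{n+1}=0$.

\begin{lemma}\label{lem:rate}
For almost every $t\in(y_0,y_n)$ and every $1\le j\le n+1$, the following holds with $\delta=j-1-\Lambda(t)$:
\begin{align*}
p_j(t)&\le\Big(1+\frac1{\delta+1}\Big)\Lambda'(t)\,\PP(N(t)=j-1)&&\text{if }\delta>0,\\
p_j(t)&\ge\Big(1-\frac1{|\delta|}\Big)\Lambda'(t)\,\PP(N(t)=j-1)&&\text{if }\delta<-1.
\end{align*}
\end{lemma}

\begin{proof}
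Define Lipschitz, nonincreasing functions by $G_{n+1}=1$ and
\[
G_j(x)=\int_x^\infty\mathbf{1}[a_j\le s\le r_j]\,G_{j+1}(s)\,ds.
\]
Let $F_{j-1}(t)$ be the volume of the vectors $s_1\le\dots\le s_{j-1}\le t$ that obey their bounds, with $F_0=1$. Then
\[
\PP(N(t)=j-1)=F_{j-1}(t)G_j(t)/V,\qquad p_j(t)=-F_{j-1}(t)G_j'(t)/V,
\]
so it suffices to compare $-G_j'$ with $G_j$. Statements about derivatives are meant almost everywhere. Suppose that $y_{c-1}<t<y_c$. After an affine change of time we may assume that $y_{c-1}=c-1$ and $y_c=c$. Then $\Lambda(t)=t$ and $\delta=j-1-t$.

\emph{Upper bound.} Let $h\ge c$ be the largest index with $d_c,\dots,d_h\ge1$. Then $r_j\ge y_j\ge j$ for $c\le j\le h$. By \eqref{eq:taut}, either $h=n$ or $a_{h+1}=y_h\ge h$. So for $j>h$ the function $G_j$ is constant on $(-\infty,h]$, and $p_j(t)=0$. For $c\le j\le h$ we prove by downward induction that
\begin{equation}\label{eq:up}
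-G_j'(x)\le\Big(1+\frac1{j-x}\Big)G_j(x)\qquad(x<j).
\end{equation}
The ratio of $G_{j+1}(s)$ to $(j+1-s)e^{-s}$ is nondecreasing for $s\le j$. This follows from constancy if $j=h$, and from the induction hypothesis otherwise. If $x<a_j$, then $G_j'(x)=0$. If $a_j<x<j$, then $-G_j'(x)=G_{j+1}(x)$ and
\[
G_j(x)\ge\frac{G_{j+1}(x)}{(j+1-x)e^{-x}}\int_x^j(j+1-s)e^{-s}\,ds=\frac{j-x}{j+1-x}\,G_{j+1}(x).
\]
This proves \eqref{eq:up}. Since $\delta>0$ implies $j>c$, taking $x=t$ gives the first claim.

\emph{Lower bound.} Now let $h\ge c$ be the largest index with $d_c,\dots,d_h\le1$. Then $r_h=y_h\le h$ by \eqref{eq:taut}, and $a_j\le y_{j-1}\le\max(j-1,c-1)$ for $j\le h$. For $j\le h$ we prove by downward induction that
\begin{equation}\label{eq:down}
-G_j'(x)\ge\Big(1-\frac1{x-j+1}\Big)G_j(x)\qquad(x>\max(j,c-1)).
\end{equation}
Both sides vanish if $x>r_j$, and this covers $j=h$. For $j<h$, the ratio of $G_{j+1}(s)$ to $(s-j)e^{-s}$ is nonincreasing for $s>\max(j,c-1)$. This follows from the induction hypothesis where $s>j+1$, and from the growth of $(s-j)e^{-s}$ where $s\le j+1$. For $\max(j,c-1)<x<r_j$ we thus have $-G_j'(x)=G_{j+1}(x)$ and
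\[
G_j(x)\le\frac{G_{j+1}(x)}{(x-j)e^{-x}}\int_x^\infty(s-j)e^{-s}\,ds=\frac{x-j+1}{x-j}\,G_{j+1}(x).
\]
This proves \eqref{eq:down}. Since $\delta<-1$ implies $j<t$, taking $x=t$ gives the second claim.
\end{proof}

\begin{theorem}\label{thm:mean}
Let $y_0\le t\le t'\le y_n$ and $\lambda=\Lambda(t')-\Lambda(t)$. Then $\big|\EE[N(t')-N(t)]-\lambda\big|\le4\sqrt\lambda+2$.
\end{theorem}

\begin{proof}
Assume that $\lambda>0$, and put $D=N-\Lambda$ and $\delta_j=j-1-\Lambda$. The derivative of $\PP(N=j-1)$ with respect to time is $p_{j-1}-p_j$. So for a continuously differentiable $\phi$, the Lipschitz function $\EE\phi(D)$ has derivative
\begin{equation}\label{eq:drift}
\sum_{j=1}^{n+1}\Big(p_j\big(\phi(\delta_j+1)-\phi(\delta_j)\big)-\Lambda'\,\PP(N=j-1)\,\phi'(\delta_j)\Big).
\end{equation}
For $\eta>0$, let $\psi$ vanish on $(-\infty,1]$ and have $\psi'(x)=\min(1,\eta(x-1))$ for $x\ge1$. This function is convex.

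Take $\phi=\psi$. The terms with $\delta_j\le0$ vanish. By Lemma~\ref{lem:rate}, a term with $x=\delta_j>0$ is at most $\Lambda'\,\PP(N=j-1)$ times
\[
\Big(1+\frac1{x+1}\Big)\psi'(x+1)-\psi'(x)\le2\eta.
\]
Next take $\phi(x)=\psi(-x)$. The terms with $\delta_j\ge-1$ vanish. A term with $x=-\delta_j>1$ is at most $\Lambda'\,\PP(N=j-1)$ times
\[
\psi'(x)-\Big(1-\frac1x\Big)\psi'(x-1)\le2\eta.
\]
Thus both $\EE\psi(D)$ and $\EE\psi(-D)$ have derivative at most $2\eta\Lambda'$.

The reflection $(s_1,\dots,s_n)\mapsto(-s_n,\dots,-s_1)$ produces another connected pair, whose taut string is the reflected one. It reverses time and changes the sign of $D$. Applying the same bound to this pair shows that both derivatives are also at least $-2\eta\Lambda'$. Since $|x-\psi(x)+\psi(-x)|\le1+1/(2\eta)$ for all $x$, we obtain
\[
|\EE D(t')-\EE D(t)|\le4\eta\lambda+2+1/\eta .
\]
Choose $\eta=1/(2\sqrt\lambda)$.
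\end{proof}

From now on we use the grid obtained by merging $A$, $R$ and $y_1,\dots,y_n$ into positions $1,\dots,3n$, and then appending one or more copies of $r_n$ until $M$ is a power of two. Let $c_k$ be the number of $y_i$ with position in $1,\dots,k$, so that $c_k\le\Lambda(t_k)\le c_k+1$. Fix an integer $L\ge2$. To an index interval $[p,q]$ we attach the numbers
\begin{equation}\label{eq:omega}
\tau=t_q-t_p,\qquad\nu=c_q-c_p,\qquad\omega=\big\lceil14(\sqrt{\nu L}+L)\big\rceil .
\end{equation}
Note that $\nu\le q-p$, that $\omega^2\ge L(\nu+\omega)$, and that passing to a subinterval cannot increase $\omega$.

\begin{theorem}\label{thm:conc}
For every $[p,q]$ we have $\PP(|N_q-N_p-\nu|>\omega)\le2e^{-L}$.
\end{theorem}

\begin{proof}
Let $J\subset\mathbb{N}^M$ be the set of increment vectors of the admissible paths on $[0,M]$. We check that $J$ is M-convex. This means that if $\xi,\xi'\in J$ and $\xi_i>\xi_i'$, then $\xi-e_i+e_j\in J$ for some $j$ with $\xi_j<\xi'_j$. Let $S_k=\sum_{v\le k}(\xi_v-\xi'_v)$, so that $S_0=S_M=0$. If $S_i>0$, take the first $j>i$ with $S_j\le0$. Otherwise $S_{i-1}<0$, and we take the last $j<i$ with $S_{j-1}\ge0$. In both cases $\xi_j<\xi_j'$. Wherever the exchange changes the path of $\xi$, it moves it one unit toward the path of $\xi'$, so the new path is admissible.

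We use three results of Br\"and\'en and Huh \cite{bh}. First, $\sum_{\xi\in J}\prod_kx_k^{\xi_k}/\xi_k!$ is a Lorentzian polynomial when $J$ is M-convex (their Theorem 3.10). Second, nonnegative linear substitutions preserve this property (Theorem 2.10). Third, if $\sum_h\pi_hx^hz^{n-h}$ is Lorentzian, then $\pi_h/\binom nh$ is log-concave with no internal zeros (Example 2.3 and Theorem 2.25). Substitute $x_k=(t_k-t_{k-1})x$ for $p<k\le q$, and $x_k=(t_k-t_{k-1})z$ for the other $k$. With $X=N_q-N_p$, this gives $\pi_h=V\,\PP(X=h)$. Hence $h!\,\PP(X=h)$ is log-concave with no internal zeros.

For any such variable, with mean $\mu$, Aravinda, Marsiglietti and Melbourne \cite[Corollary 1.1]{amm} prove that
\[
\PP(|X-\mu|\ge x)\le2\exp\Big(-\frac{x^2}{2(x+\mu)}\Big)\qquad(x>0).
\]
The right side is at most $2e^{-L}$ for $x=\sqrt{2\mu L}+2L$. Theorem~\ref{thm:mean} applies with $|\lambda-\nu|\le1$. It gives $|\mu-\nu|\le4\sqrt\nu+7$, and so $\sqrt\mu\le\sqrt\nu+3$. Therefore
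\[
|\mu-\nu|+x\le(4+\sqrt2)\sqrt{\nu L}+(9+3\sqrt2)L\le\omega.\qedhere
\]
\end{proof}

We also need to know that a path far from both boundaries is nearly straight. On $[p,q]$, put $\theta_k=(t_k-t_p)/\tau$, or $\theta_k=0$ if $\tau=0$. The \textbf{bend} of a sequence $x$ at $k$ is
\[
\Delta_k(x)=x_k-x_p-\theta_k(x_q-x_p).
\]
A path is \textbf{clear} on $[p,q]$ if $\ell_j+\omega\le N_j\le u_j-\omega$ for all $p\le j\le q$. Given endpoints with $K=N_q-N_p$ and $\tau^K>0$, let $\PP_0$ be the distribution proportional to weight on all paths between them, admissible or not. Under $\PP_0$ the path counts $K$ independent uniform points of $(t_p,t_q]$. In particular, $N_k-N_p$ is binomial with parameters $K$ and $\theta_k$, and $\Delta_k(N)$ is its deviation from the mean.

\begin{lemma}\label{lem:bend}
Let $p<k\le q$. With $\PP$-probability at most $2e^{-L}$, all of the following hold: the path is clear on $[p,q]$, $N_q-N_p\le\nu+\omega$, and $|\Delta_k(N)|\ge2\omega$.
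\end{lemma}

\begin{proof}
Condition on endpoints with $K\le\nu+\omega$. The path on $[p,q]$ then has distribution $\PP_0(\,\cdot\mid\text{admissible})$. We may assume that $K>0$ and $0<\theta_k<1$, since otherwise the bend is zero. Let $H=N_k-N_p$, let $\pi$ be its binomial mass function under $\PP_0$, and let $\theta_kK+2\omega\le h\le K$.

Given $H=h$, choose $\omega$ of the $h$ points in $(t_p,t_k]$ at random and resample them uniformly in $(t_k,t_q]$. This produces the distribution given $H=h-\omega$, and it changes each $N_j$ by at most $\omega$. Hence
\[
\PP_0(\text{clear}\mid H=h)\le\PP_0(\text{admissible}\mid H=h-\omega).
\]
For $h-\omega<v\le h$ we have
\[
\frac{\pi(v)}{\pi(v-1)}=\frac{(K-v+1)\theta_k}{v(1-\theta_k)}\le\frac{\theta_kK}{v}\le1-\frac\omega K .
\]
So $\pi(h)\le e^{-\omega^2/K}\pi(h-\omega)\le e^{-L}\pi(h-\omega)$. Summing over $h$ gives $\PP_0(\text{clear},\ \Delta_k(N)\ge2\omega)\le e^{-L}\,\PP_0(\text{admissible})$. Exchanging the two subintervals handles the other sign.
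\end{proof}

\section{Improved Method of Approximate Computation}\label{sec:approx}

Take a connected pair with the grid of Section~\ref{sec:typical}. Let $0<\eps\le1/2$ and $L=\lceil\log_2(4M^2/\eps)\rceil$, and let $m_0<M$ be a power of two. Halve $[0,M]$ repeatedly until the pieces have length $m_0$. We call all the resulting intervals \textbf{blocks}, and the shortest ones \textbf{leaves}.

The \textbf{offset} of state $i$ at index $k$ is $i-c_k$, and we write $D_k=N_k-c_k$. Each block $[p,q]$ has the parameters \eqref{eq:omega}, together with
\[
\alpha=\max_{p\le k\le q}(\ell_k-c_k),\qquad\beta=\min_{p\le k\le q}(u_k-c_k).
\]
A state at index $p$ is \textbf{far} if its offset lies in $[\alpha+7\omega,\beta-7\omega]$, which may be empty. Let $\Pi_k$ delete the entries of a vector except those whose offset at $k$ is within $8\omega$ of $\alpha$ or of $\beta$. The surviving states form at most two intervals, of total length $O(\omega)$.

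The \textbf{checkpoints} of the block are $p$, $q$, and the positions of $y_{c_p+\omega},y_{c_p+2\omega},\dots$ that lie in it. The block is \textbf{flat} if $|\Delta_k(c)|\le4\omega$ at every checkpoint. Between consecutive checkpoints, $c_k$ rises by at most $\omega$ and $\theta_k$ is nondecreasing. So a flat block satisfies
\begin{equation}\label{eq:flat}
|\Delta_k(c)|\le5\omega\qquad(p\le k\le q).
\end{equation}

We now define an approximation $\Adv_{pq}(f)$ to $T_{pq}f$. The input $f$ is nonnegative and is stored on at most two disjoint intervals of states.

\begin{enumerate}
\item If $[p,q]$ is a leaf, treat each storage interval $[x,x']$ separately. Apply $T_{pq}$ to that part of $f$ by Lemma~\ref{lem:block}, keeping the output states in $[x,x'+\nu+\omega]$. Return the sum of the results.
\item Otherwise write $f=f'+f''$, where $f'$ is the part on the far states. If the block is not flat, put $g'=0$. If it is flat, compute the convolution
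\begin{equation}\label{eq:free}
g'_j=\sum_{i\le j,\ |j-i-\nu|\le\omega}f'_i\,\frac{\tau^{j-i}}{(j-i)!}.
\end{equation}
\item With $h=(p+q)/2$, compute $g''=\Pi_q\Adv_{hq}\big(\Pi_h\Adv_{ph}(\Pi_pf'')\big)$, where the three maps $\Pi$ are those of $[p,q]$. Return $g'+g''$.
\end{enumerate}
The output $\widehat V$ is entry $n$ of $\Adv_{0M}$ applied to the unit vector at state $0$.

\begin{lemma}\label{lem:correct}
We have $(1-\eps)V\le\widehat V\le(1+\eps)V$.
\end{lemma}

\begin{proof}
\emph{Upper bound.} We show by induction that, entry by entry,
\begin{equation}\label{eq:ind}
\Adv_{pq}(f)\le\exp(4me^{-L})\,T_{pq}f,\qquad m=q-p.
\end{equation}
This is clear for leaves. Consider a nonzero term of \eqref{eq:free}, and put $K=j-i$. Every path from $i$ to $j$ satisfies
\[
D_k-D_p=\theta_k(K-\nu)+\Delta_k(N)-\Delta_k(c).
\]
If $|\Delta_k(N)|\le\omega$ for all $k$, then \eqref{eq:flat} gives $|D_k-D_p|\le7\omega$. As $i$ is far, we then have $\alpha\le D_k\le\beta$, so the path is admissible. The bend is zero if $K=0$. Otherwise Hoeffding's inequality gives $\PP_0(|\Delta_k(N)|>\omega)\le2e^{-2\omega^2/K}\le2e^{-L}$. Hence
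\[
T_{pq}(j,i)\ge(1-2me^{-L})\frac{\tau^K}{K!}\ge\exp(-4me^{-L})\frac{\tau^K}{K!},
\]
where we used $2me^{-L}\le1/2$. Thus $g'\le\exp(4me^{-L})T_{pq}f'$. The induction hypothesis for the two halves gives $g''\le\exp(4me^{-L})T_{pq}f''$. This proves \eqref{eq:ind}, and at the root the factor is at most $e^{\eps/M}\le1+\eps$.

\emph{Lower bound.} Call an admissible path on a block \emph{tame} if two conditions hold for every block $[p,q]$ contained in it, itself included, and every $p<k\le q$. The first is that $|D_k-D_p|\le\omega$. The second is that the event of Lemma~\ref{lem:bend} does not occur. There are at most $M(\log_2M+1)\le M^2$ choices of a block and an index. By Theorem~\ref{thm:conc} applied to $[p,k]$, and by Lemma~\ref{lem:bend}, the tame paths on $[0,M]$ have total weight at least $(1-4M^2e^{-L})V\ge(1-\eps)V$.

Let $T^*_{pq}$ be defined like $T_{pq}$, using only tame paths. It remains to show that $\Adv_{pq}(f)\ge T^*_{pq}f$. For a leaf this holds because a tame path rises by at most $\nu+\omega$. For any other block, consider a tame path.

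Suppose that it starts at a far state. Then its offsets stay in $[\alpha+6\omega,\beta-6\omega]$, so it is clear. It also has $|N_q-N_p-\nu|\le\omega$. The second condition therefore gives $|\Delta_k(N)|<2\omega$ for all $k$, while the first gives $|\Delta_k(D)|\le2\omega$. Since $c=N-D$, the block is flat. So the weight of this path is included in \eqref{eq:free}, and $g'\ge T^*_{pq}f'$.

Suppose instead that its starting state is not far. Admissibility at the indices where $\alpha$ and $\beta$ are attained gives $\alpha-\omega\le D_p\le\beta+\omega$. Hence $D_p$ is within $7\omega$ of $\alpha$ or of $\beta$, and every $D_k$ is within $8\omega$ of the same number. The path therefore survives $\Pi_p$, $\Pi_h$ and $\Pi_q$. Both of its halves are tame, so induction gives $g''\ge T^*_{pq}f''$.
\end{proof}

\begin{theorem}\label{thm:main}
For $n\ge2$, any bounds $A,R$ and any $0<\eps\le1/2$, a number $\widehat V$ with $|\widehat V-V(A,R)|\le\eps\,V(A,R)$ can be computed deterministically in
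\[
O\Big(n\sqrt{\log(n/\eps)}\,\big(\log\log(n/\eps)\big)^{3/2}\Big)
\]
operations. The implied constant is absolute.
\end{theorem}

\begin{proof}
First let the pair be connected. If $L\ge n$, use Theorem~\ref{thm:exact}. Otherwise run the method above, with $m_0$ the largest power of two not exceeding $\sqrt{L/\log_2L}$. By Lemma~\ref{lem:correct}, only the cost remains to be bounded.

The taut string, the grid and a table of factorials cost $O(n)$. So do all the values $\alpha$ and $\beta$, computed upward from the leaves. Each block is visited once. The input to a block of length $m$ has been cut down by its parent, so it is stored on $O(w_m)$ states, where $w_m=\sqrt{mL}+L$. At the root it is stored on one state.

For a leaf, Lemma~\ref{lem:block} applies with $W=O(L)$ and costs $O(L\log L+m_0^2\log^2L)=O(L\log L)$. For any other block, we find $\omega$ by bisection and test $O(1+\nu/\omega)=O(\sqrt m)$ checkpoints. The $O(\omega)$ kernel values in \eqref{eq:free} need one power, found by repeated squaring, and then a constant number of operations each. The convolution is done by FFT on each storage interval. So every block costs $O(w_m\log w_m)$, apart from its recursive calls.

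For $m=2^jm_0$ we have $w_m\le2^{1+j/2}L$, because $m_0\le L$. The total is therefore of order
\[
\sum_{j\ge0}\frac{M}{2^jm_0}\,2^{j/2}L\,(j+\log L)=O\Big(\frac{ML\log L}{m_0}\Big)=O\big(n\sqrt L\,\log^{3/2}L\big).
\]
For a general pair, apply this to each connected piece with tolerance $\eps/(2n)$ and multiply the results. Every piece has $L=O(\log(n/\eps))$, and the sizes of the pieces sum to $n$.
\end{proof}

Multiplying by $n!$ gives $Q$ with the same relative error. It also gives the goodness-of-fit p-value $1-Q$ with additive error at most $\eps$.

\section{Implementation}\label{sec:impl}

In finite precision, an FFT has small error only in comparison with the largest entries involved, and the entries that determine $V$ may be far smaller. We avoid this loss by rescaling the convolutions piece by piece. Rescaling of this kind has been used by Keich \cite{keich} and van der Hoeven \cite{vdh}.

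\begin{theorem}\label{thm:bits}
Suppose that all the bounds are multiples of $2^{-b}$ in $[0,1]$. Let $0<\eps\le1/2$ and $B=b+\log_2(n/\eps)$. A floating-point approximation to $V(A,R)$ with relative error at most $\eps$ can be computed deterministically in $nB^{O(1)}$ bit operations on a random-access machine.
\end{theorem}

\begin{proof}
As before, it suffices to treat a connected pair. Run the method of Section~\ref{sec:approx} with tolerance $\eps/3$ and $m_0=1$, so that $L=O(B)$. By \eqref{eq:taut}, each $y_i$ is a linear interpolation between two input bounds, and so it is a rational number with $O(B)$ bits. The string, the grid and the flatness tests can thus be computed exactly.

All other steps are linear maps with nonnegative coefficients, and there are $O(M)$ of them. If each is evaluated with relative error $\delta$ in every entry, the result changes by a factor $(1\pm\delta)^{O(M)}$. It therefore suffices to take $\delta$ to be a small constant times $\eps/M$. We use mantissas of $O(B)$ bits. Every nonzero number that occurs lies between $2^{-O(nB)}$ and $2^{O(nB)}$, so exponents also need only $O(B)$ bits.

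At a leaf we sum the $O(L^2)$ nonnegative terms in the definition of $T_{k-1,k}f$ directly. We also sum \eqref{eq:free} directly when $\nu<2\omega$, since then $\omega=O(L)$. Suppose that $\nu\ge2\omega$. Then $\tau>0$ and $\omega^2/\nu=O(L)$. With $\rho=\tau/\nu$, formula \eqref{eq:free} becomes
\[
g'_j=\frac{\nu^\nu}{\nu!}\,\rho^j\sum_{|j-i-\nu|\le\omega}(f_i'\rho^{-i})\,\kappa_{j-i},\qquad\kappa_k=\frac{\nu!\,\nu^{k-\nu}}{k!}.
\]
Each $\kappa_k$ here is a product of at most $\omega$ factors in $[1-\omega/\nu,1]$. Hence $e^{-O(L)}\le\kappa_k\le1$.

For one storage interval, the pairs $(i,j)$ in this sum fill a parallelogram of perimeter $O(w_m)$. Partition them into maximal dyadic squares. There are $O(w_m/S)$ squares of side $S$, because the parent of each one meets the boundary. Skip any square whose inputs $f'_i\rho^{-i}$ all vanish. In every other square, scale these inputs by a power of two so that the largest lies in $[1,2)$. The largest input contributes to every output of the square, so every output is at least $e^{-O(L)}$. We may therefore round the inputs and the $\kappa_k$ to $O(B)$ binary places, and still have relative error at most $\delta/2$ in every output. The rounded sequences are convolved exactly by one multiplication of integers with $O(SB)$ bits, at cost $SB^{O(1)}$ \cite{gg}. Adding the contributions of the squares involves no cancellation.

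Summing over the $O(\log w_m)$ values of $S$, a block of length $m$ costs $w_mB^{O(1)}$ bit operations. The sum of $w_m$ over all blocks is $O(ML)$, and the result follows.
\end{proof}

We have not optimized the constants or tested these methods in software, so we make no claim about the size at which they overtake \cite{moscovich}. For exact computation, a gap remains between the bounds $\Omega(n\log n)$ and $O((n\log n)^{3/2})$.

\end{document}
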